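# Higher-rank Chvátal-Gomory closures of small-weight knapsack sets are universal

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary knapsack set, both the first Chvátal-Gomory (CG) closure and the integer hull can be separated in pseudopolynomial time. We show that the closures in between are universal, even for polynomially bounded weights. Consider a polytope in $[-1,1]^d$ defined by inequalities of polynomial bit size. If these inequalities can be recognized in NP, then for every fixed $t\ge2$ the polytope is an affine section of the $t$-th CG closure of such a knapsack. If they can be recognized in PSPACE, the same holds for some polynomially bounded $t$. Both statements have converses. It follows that separating rank-$t$ CG cuts from one knapsack constraint is strongly NP-complete for every fixed $t\ge2$, and strongly PSPACE-complete when $t$ is part of the input. Moreover, with $n$ items and capacity at most $n$, the second closure can require linear and semidefinite extended formulations of size $2^{n^{\Omega(1)}}$.

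## 1 Introduction

Single knapsack constraints are a main source of cutting planes in integer programming, in part because they are tractable when their weights are small. Dynamic programming then optimizes over the integer hull, which makes exact separation possible [1]. Cover, extended cover and weight inequalities are NP-hard to separate [19, 10], but all three families admit pseudopolynomial algorithms [17].

Rank-1 Chvátal-Gomory (CG) cuts also admit such algorithms. Park and Lee [22] gave one, and Maggiorano, Gualandi, Avella and Mele [21] reduced the running time to $O(n^3a_{MAX}^2)$, for $n$ items of weight at most $a_{MAX}$. Both ends of the CG hierarchy of a knapsack are therefore tractable for small weights. It is natural to ask whether the algorithm of [21] can be extended to the closures in between.

Separation over the first closure is NP-hard for general polyhedra [11], for polytopes in the unit cube [8], and for packing polytopes [12]. These results do not answer the question. The usual way of placing a hard integer program in a single row [4] produces exponential weights, as does the lower bound on extended formulations of knapsack polytopes in [23]. With small weights the integer points are easy to handle, so any hardness has to be created by the CG rounds themselves.

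**Our contribution.** We determine, up to polynomial changes in size, which polytopes in $[-1,1]^d$ are affine sections of CG closures of knapsacks with polynomially bounded weights. For each fixed rank $t\ge2$, they are the polytopes with an NP description, a notion going back to Karp and Papadimitriou [18] (Theorem 4 and Proposition 8). When the rank may grow, they are the polytopes with a PSPACE description (Theorem 7 and Proposition 8). For example, the matching polytope is a section of a second closure, and the traveling salesman polytope is a section of a later one. These statements are in the spirit of the universality theorem of De Loera and Onn [9], although here the underlying integer program remains polynomially solvable.

As a consequence, separation is strongly NP-complete at every fixed rank $t\ge2$ and strongly PSPACE-complete at variable rank (Theorem 9). Unless P = NP, rank one is thus the only fixed positive rank with a pseudopolynomial separation algorithm. We also obtain an unconditional lower bound on extended formulations (Theorem 10). We are not aware of earlier hardness results for CG closures of a knapsack with polynomially bounded weights.

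## 2 Chvátal-Gomory Closures and the Knapsack Substructure

As in [21], let $KP=\{x\in[0,1]^n:\sum_j a_jx_j\le b\}$, with integers $0<a_j\le b$. All polytopes are rational, $P_I$ denotes the integer hull of $P$, and $y(C)=\sum_{v\in C}y_v$. An affine function or map is *integral* if all its coefficients, including the constant terms, are integers.

A *cut* for a polytope $P$ is an inequality $f\le0$, where $f$ is integral and $f<1$ on $P$. The points satisfying all cuts form a polytope $P^1$ with $P_I\subseteq P^1\subseteq P$. We set $P^0=P$ and $P^{r+1}=(P^r)^1$. *Rank-$t$ separation* asks whether a given rational point lies outside $KP^t$.

We use four standard facts. The first two follow directly from the definition.

- **(F1)** $x\in P^1$ if and only if, for every integral $f$, some $x'\in P$ has $f(x')\ge\lceil f(x)\rceil$.
- **(F2)** If $\varphi$ is an integral map and $\varphi(P)\subseteq Q$, then $\varphi(P^r)\subseteq Q^r$.
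- **(F3)** If $F$ is a face of $P$, then $F^r=P^r\cap F$ [24, Section 23.1].
- **(F4)** If $P\subseteq[0,1]^n$ has no integer point, then $P^n=\emptyset$ [3].

A polytope $\Pi$ is a *section* of $Q$ if $\Pi=\iota^{-1}(Q)$ for an injective rational affine map $\iota$.

To describe polytopes with exponentially many facets, we code an integer inequality $c\zeta\le\delta$ in $\mathbb R^d$ by writing each of its $d+1$ entries as a difference of two $B$-bit numbers. The code is a string $\alpha\in\{0,1\}^m$, where $m=2B(d+1)$. A *description* of $\Pi\subseteq[-1,1]^d$ is a quantified Boolean formula $\Psi(\alpha)$ such that the inequalities whose codes satisfy $\Psi$ define $\Pi$. It is *existential* if it consists of existential quantifiers followed by a 3-CNF formula. By the standard reductions [14, 25], lists of inequalities recognizable in NP have existential descriptions of size polynomial in $m$, and lists recognizable in PSPACE have descriptions of size polynomial in $m$.

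The scaled slack $(\delta-c\zeta)/(m2^B)$ equals $\alpha\cdot\lambda(\zeta)$ for an explicit injective affine map $\lambda:\mathbb R^d\to\mathbb R^m$. We have $\|\lambda(\zeta)\|_1\le1$ on $\Pi$, and $\zeta\in\Pi$ if and only if $\lambda=\lambda(\zeta)$ satisfies

$$\alpha\cdot\lambda\ge0\quad\text{for all }\alpha\text{ such that }\Psi(\alpha)\text{ holds}.\tag{1}$$

The first proposition allows us to work with any fixed number of rows. It combines the classical aggregation of equations [4] with a padded unary expansion. The padding is needed because a plain unary expansion can strengthen the closures.

**Proposition 1.** *Fix $k$. Let $P=\{x\in[0,1]^p\times\mathbb R^{p'}:Ax\le\beta\}$ be a nonempty polytope with integer data, at most $k$ rows and $p'\le k$, and let $t\ge1$. One can construct a knapsack and an injective affine map $\iota$ with $P^t=\iota^{-1}(KP^t)$. The running time, $n$, $b$, and the numerators and denominators in $\iota$ are polynomial in $p$, $t$ and the largest absolute entry of $(A,\beta)$.*

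*Proof.* We start with an observation. Let $Q=\{x\in\Omega:f_1\le0,\dots,f_h\le0\}$ be a nonempty polytope, where $\Omega$ is a product of copies of $[0,1]$ and $\mathbb R$ and the $f_i$ are integral. Suppose that each vertex of $Q$ has a common denominator at most $D$. Let $Q_\varepsilon$ be obtained by relaxing the rows to $f_i\le\varepsilon$. Then

$$Q_\varepsilon^1=Q^1\qquad\text{for }0\le\varepsilon<1/(hD).\tag{2}$$

Indeed, each $f_i\le0$ is a cut for $Q_\varepsilon$. If $f\le0$ is a cut for $Q$, then $f\le1-1/D$ on $Q$. By duality there is $u\ge0$ with $f-\sum u_if_i\le1-1/D$ on $\Omega$. Hence $f-\sum\lfloor u_i\rfloor f_i\le1-1/D+h\varepsilon<1$ on $Q_\varepsilon$. The resulting cut and the cuts $f_i\le0$ imply $f\le0$, which proves (2).

*Unary expansion.* By adding redundant rows, and increasing $k$ if necessary, assume that $A$ has exactly $k$ rows and no zero column. Since $k$ is fixed, Cramer's rule gives polynomial bounds on the coordinates of the vertices of $P$ and on their denominators. Call the latter bound $D$.

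Define integral functions $\sigma_i(x)$ as follows. For each row take $12t+24tkD(\beta_i-A_ix)$, and for each unrestricted variable $x_j$ take $x_j+U_0$. Choose polynomially bounded integers $U_0,U$ so that all these functions have values in $[12t,U]$ on $P$. Put $L=4U$. For each function introduce $\xi^i\in[0,1]^L$ and impose $\sum_l\xi^i_l=\sigma_i(x)$.

Eliminating the unrestricted variables gives a polytope $\tilde P$ in a unit cube, defined by $k$ equations. The vector $x$ is recovered by an integral map, which sends $\tilde P$ into $P_{1/(2kD)}$. Let $\iota(x)$ be the lift of $x$ with $\xi^i_l=\sigma_i(x)/L$. By (F2) and (2), $\iota(x)\in\tilde P^t$ implies $x\in P^t$.

For the converse, let $\rho$ denote the $\ell_1$-distance from the box $[8t/L,1/2]^L$. We prove the following by induction on $r\le t$: a point of $\tilde P$ with $x\in P^r$ and $\rho(\xi^i)\le2(t-r)$ for all $i$ lies in $\tilde P^r$. This suffices, because the groups of $\iota(x)$ have $\rho=0$ when $x\in P$.

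The case $r=0$ is trivial. For $r\ge1$ we apply (F1) to an integral objective, with coefficients $\gamma^i_l$ on $\xi^i$. Let $\gamma_i^*$ be the least value such that the coordinates with $\gamma^i_l\le\gamma_i^*$ have sum at least $1$. Put

$$J_i=\{l:\gamma^i_l>\gamma_i^*\},\qquad Z_i=\{l:\gamma^i_l<\gamma_i^*\},$$

so that $\xi^i(Z_i)<1$. There are two cases.

(i) Some $i$ has $|J_i|-\xi^i(J_i)\ge1$. Move one unit of mass into $J_i$ from the other coordinates of this group. The vector $x$ is unchanged, $\rho$ grows by at most $2$, and the objective grows by at least $1$. By induction the new point lies in $\tilde P^{r-1}$.

(ii) No such $i$ exists. Setting $\xi^i$ to $1$ on $J_i$ and to $0$ on $Z_i$ changes it by less than $2$ in the $\ell_1$-norm. Therefore

$$|J_i|/2+8t|Z_i|/L\le2(t-r+1)\le2t.\tag{3}$$

Thus $|J_i|\le4t$, $|Z_i|\le L/4$, and at least $2U$ coordinates lie outside $J_i\cup Z_i$. On $\tilde P$ the objective equals $f(x)+\sum_{i,l}(\gamma^i_l-\gamma_i^*)\xi^i_l$ for an integral $f$. Choose $x'\in P^{r-1}$ with $f(x')\ge\lceil f(x)\rceil$. Set each group to $1$ on $J_i$, to $0$ on $Z_i$, and elsewhere to the constant that makes its sum $\sigma_i(x')$. This constant lies in $[8t/L,1/2]$, so by (3) and induction the new point lies in $\tilde P^{r-1}$. The double sum now attains its maximum over the cube, which is an integer. Hence the objective is at least the ceiling of its old value.

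This proves $P^t=\iota^{-1}(\tilde P^t)$.

*Aggregation.* Write the equations of $\tilde P$ as $g_1=\dots=g_k=0$. Let $E$ and $\tilde D$ be polynomially bounded integers such that $|g_i|\le E$ on the cube and the vertices of $\tilde P$ have denominators at most $\tilde D$. Put $M=4k\tilde DE+1$ and $\tilde g_j=\sum_{i\le j}M^{j-i}g_i$. Then $\tilde P$ is also defined by the $2k$ inequalities $\pm\tilde g_j\le0$.

Let $K$ be the part of the cube where $\tilde g_k=0$. It contains $\tilde P$, and on $K$ we have $|\tilde g_j|\le E/(M-1)=1/(4k\tilde D)$. By (2), $K^1=\tilde P^1$, so $K^t=\tilde P^t$.

Every variable occurs in some $g_i$, and all coefficients of the $g_i$ have absolute value at most $2E<M-1$. Hence every variable occurs in $\tilde g_k$. After complementing variables, $\tilde g_k=0$ is an equation with positive weights. Add one more item of the largest weight, and increase the right-hand side by that weight. Then $K$ is the face of the resulting $KP$ on which the new variable is $1$ and the knapsack constraint is tight. We conclude by (F3). □

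## 3 Cuts of Fixed Rank

We need two ways of showing that a point survives a round. The first extends Chvátal's example of a thin triangle whose apex descends slowly (see [24, Chapter 23]). If the apex is replaced by a polytope $S$ scaled down by a factor $q$, the descending copy is cut no faster than $S$ itself.

**Proposition 2.** *Let $P$ and $S$ be polytopes, $q\ge2$ an integer, $v$ an integer vector, and $\theta\ge0$. Suppose that $S/q\subseteq P$ and $S/q-\theta v\subseteq P_I$. Then*

$$S^r/q-r(1-1/q)\,v\subseteq P^r\qquad\text{whenever }r(1-1/q)\le\theta.$$

*Proof.* We use induction on $r$, the case $r=0$ being assumed. Let $f\le0$ be a cut for $P^{r-1}$, and let $\mu=f(v)-f(0)$. The function $g(y)=qf\big(y/q-r(1-1/q)v\big)$ is integral, and we must show that $g\le0$ on $S^r$.

If $\mu\le0$, then $g(y)\le qf(y/q-\theta v)\le0$ on $S$. If $\mu\ge1$, then for $y\in S^{r-1}$ induction gives

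$$g(y)=qf\big(y/q-(r-1)(1-1/q)v\big)-(q-1)\mu<q-(q-1)=1.$$

So $g\le0$ is a cut for $S^{r-1}$. □

The second tool controls all cuts close to an integral face.

**Proposition 3.** *Let $P$ be a polytope with coordinates $(w,y,x)\in\mathbb R\times\mathbb R^V\times\mathbb R^p$. Let $X\subseteq\mathbb R^p$ be a polytope with integer vertices, and let $\bar x$ be a relative interior point of $X$ with common denominator $D$. Let $\eta\in[0,1]^V$, and suppose that:*

*(i) $\{0\}\times[0,1]^V\times X\subseteq P$;*

*(ii) $(1/2,0,\bar x)\in P$;*

*(iii) for every $C\subseteq V$ with $\eta(C)<1$, some point of $P$ has $w=1$, $x\in X$, and $y_v=0$ for all $v\in C$.*

*Then $(\varepsilon,\varepsilon\eta,\bar x)\in P^1$ for $\varepsilon=1/(5D)$.*

*Proof.* Write a cut as $kw-cy-h(x)\le0$, and put $g=h(\bar x)$. We must show that $\varepsilon(k-c\eta)\le g$. The set in (i) lies in $P_I$, so $h\ge\sum_v\max\{0,-c_v\}\ge0$ on $X$. In particular $-c\eta\le g$. By (ii), $k<2g+2$.

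If $g>0$, then $g\ge1/D$, and $k-c\eta\le3g+2\le5Dg$.

If $g=0$, then $h$ vanishes on $X$, $c\ge0$, and $k\le1$. The desired inequality can fail only if $k=1$ and $c\eta<1$. In that case the support $C$ of $c$ has $\eta(C)<1$. At the point given by (iii), the left-hand side of the cut equals $1$, which is impossible. □

**Theorem 4.** *Given an existential description of $\Pi\subseteq[-1,1]^d$ and an integer $t\ge2$, one can construct a knapsack and an injective affine map $\iota$ with $\Pi=\iota^{-1}(KP^t)$. The running time, $n$ and $b$ are polynomial in $t$ and the size of the description.*

*Proof.* Apply the standard reduction from 3-SAT to vertex cover [14, Theorem 3.3] to the 3-CNF formula. It gives a graph $(V,E)$, with $V=\{1,\dots,\nu\}$ and a vertex for each literal, together with an integer $\kappa\ge m$. Every vertex cover has size at least $\kappa$. A cover of size $\kappa$ contains exactly one literal of each variable, and the assignments arising in this way are exactly the satisfying ones.

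For $\lambda\in\mathbb R^m$, put $\eta_v=(1+\lambda_j)/\kappa$ if $v$ is the positive literal of the free variable $\alpha_j$, and $\eta_v=1/\kappa$ otherwise. Condition (1) says that $\eta(C)\ge1$ for all covers of size $\kappa$. If $\|\lambda\|_1\le1$, then $\eta\in[0,1]^V$ and all larger sets $C$ satisfy $\eta(C)\ge1$ automatically.

Let $X=\{(x,s)\in[0,1]^E\times[0,1]:x(E)+s=1\}$. Define $P$ by $y\in[0,1]^V$, $(x,s)\in X$, and

$$0\le w\le t(1-s),\qquad w\le1+(t-2)s,\tag{4}$$

$$\Big|\sum_{v\in V}v^ly_v-\sum_{e=\{u,v\}\in E}(u^l+v^l)x_e\Big|\le2\nu^5(1-w+ts),\qquad l=0,\dots,4.\tag{5}$$

This polytope has a fixed number of rows. Let $\bar x\in X$ have $s=1/2$ and all $x_e=1/(2|E|)$, and put $\varepsilon=1/(10|E|)$. By Proposition 1, it suffices to prove the following two statements.

(a) $w\le y(C)$ holds on $P^t$ for every vertex cover $C$.

(b) If $\eta\in[0,1]^V$ and $\eta(C)\ge1$ for every vertex cover $C$, then $(\varepsilon,\varepsilon\eta,\bar x)\in P^t$.

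Indeed, together they show that $\Pi$ is the preimage of $P^t$ under the injective affine map $\zeta\mapsto(\varepsilon,\varepsilon\eta,\bar x)$.

*Proof of (a).* By induction on $r$, the polytope $P^r$ satisfies

$$w\le1+(t-2-r)s\quad(r\le t-2),\qquad w\le(t-r)(1-s)\quad(r\le t-1).$$

For the first family, the preceding inequality bounds the violation by $s$, and there is no violation at $s=1$, where $w=0$. For the second, the violation is at most $1-s$, and there is none at $s=0$, where $w\le1$. Thus $w\le1$ on $P^{t-2}$ and $w+s\le1$ on $P^{t-1}$.

Let $e=\{u,v\}$, and consider a point of $P$ with $w=x_e=1$. Then $s=0$, and (5) gives $\sum_i\varphi(i)y_i=\varphi(u)+\varphi(v)$ for every polynomial $\varphi$ of degree at most $4$. Taking $\varphi(i)=(i-u)^2(i-v)^2$ shows that $y$ vanishes outside $e$. Taking $\varphi(i)=i-u$ then gives $y_v=1$. Hence $w+x_e-y_v<2$ on $P^{t-2}$, and so $w+x_e-y_v\le1$ on $P^{t-1}$ whenever $v\in e$.

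Let $C$ be a cover. A point of $P^{t-1}$ with $w-y(C)\ge1$ would have $w=1$ and $y(C)=0$. The inequalities just derived would force $s=0$ and $x=0$, contradicting $x(E)+s=1$. Therefore $w-y(C)\le0$ is a cut for $P^{t-1}$.

*Proof of (b).* We apply Proposition 3 to $P^{t-1}$, with $D=2|E|$. The set in (i) lies in $P$ and has integer vertices, so it lies in $P^{t-1}$.

For each edge $e$, the half-integral point with $w=t/2$, $y=0$ and $x_e=s=1/2$ lies in $P$. Replacing $w$ by $0$ gives a point of $P_I$. By Proposition 2, with $q=2$ and $S$ a single integer point, replacing $w$ by $1/2$ gives a point of $P^{t-1}$. Averaging over $e$ proves (ii).

Finally, if $\eta(C)<1$, then $C$ misses some edge $e$. The integer point of $P$ with $w=x_e=1$ and $y$ equal to the incidence vector of $e$ proves (iii). □

## 4 Cuts of Unbounded Rank

For variable rank, we first make a polytope with few rows carry out long derivations on behalf of a polytope with many rows. Given a system $Ay\le\beta$, define sets of inequalities $cy\le\delta$ by

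$$\mathcal D_0=\{(uA,u\beta):0\le u\le\mathbf 1\},\qquad\mathcal D_{r+1}=\{(c,\lfloor\delta\rfloor):(c,\delta)\in\operatorname{conv}\mathcal D_r,\ c\text{ integer}\}.$$

We shall split the system into two simple ones, each of which can be tested on sparse integer points with a fixed number of rows. The two systems are imposed on different integer points. They act together on fractional points that descend as in Proposition 2.

**Proposition 5.** *Let $R=\{y:Ay\le\beta\}\subseteq[0,Y]^p$ be nonempty, with integer data, and let $T\ge1$. One can construct a knapsack, an integer $t$ and an injective affine map $\iota$ such that*

$$y\in R^T\ \Longrightarrow\ \iota(y)\in KP^t\ \Longrightarrow\ y\text{ satisfies all inequalities in }\mathcal D_T.$$

*The running time, $n$, $b$, $t$, and the numerators and denominators in $\iota$ are polynomial in $Y$, $T$, and the dimensions and largest absolute entry of $(A,\beta)$.*

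*Proof.* By Proposition 1, we may replace $KP$ with a polytope $P$ that has a fixed number of rows and two unrestricted variables.

*The two systems.* Write the rows as $A_iy+y'_i-\beta_iy_0=0$, with slacks $y'_i\ge0$ and $y_0=1$. Split each term with coefficient $\pm a$ into $a$ terms with coefficient $\pm1$, and call these terms *occurrences*. Give $y_0$ one further occurrence $*$, which belongs to no equation. Every variable has an occurrence, since $R$ is bounded. Let $\pi$ be a permutation whose cycles are the sets of occurrences of the individual variables.

For each occurrence $o$ introduce $x_{o,1},x_{o,2},x_{o,3}$. Let $N$ be the total number of these coordinates, and let $e_*$ be the unit vector of $x_{*,1}$. With one more variable $s$, consider:

- **System 1:** $x_{o,1}=x_{o,2}$ and $x_{o,1}=x_{o,3}$ for all $o$.
- **System 2:** $x_{o,2}=x_{\pi(o),3}$ for all $o$; the equations above, with each occurrence $o$ replaced by $x_{o,1}$; and $x_{*,1}=s$.

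Write the equations of System $i$ as $g_{ij}(x,s)=0$, for $j=1,2,\dots$. Each system has at most $N$ equations, with coefficients in $\{0,\pm1\}$, and each coordinate occurs in at most two of them.

Let $x(y)$ give every coordinate the value of its variable, where $y'=\beta-Ay$ and $y_0=1$. This map is integral and injective, and $(x(y),1)$ solves both systems. Choose a polynomially bounded integer $Y_1$ with $\|x(y)\|_1+1\le Y_1$ on $R$.

*The polytope.* Set

$$W=N^3,\quad T_1=3W(N+2),\quad H=18WN^5+T,\quad q=5HY_1,\quad M=q(H+2T_1).$$

Let $\Delta=\{x\in[0,1]^N:\|x\|_1\le3\}$, which has integer vertices. Define $P$ by $x\in\Delta$, $s\in[0,1]$, $\tau_1,\tau_2\ge-H$, and

$$W\|x\|_1+\tau_1\le T_1(1-s),\qquad W\|x-se_*\|_1+\tau_2\le T_1(1-s),\tag{6}$$

$$3W\Big|\sum_jj^lg_{ij}(x,0)\Big|+\tau_i\le Ms,\qquad i=1,2,\quad l=0,\dots,5,\tag{7}$$

$$\tau_1+\tau_2+H\le Ms.\tag{8}$$

Since $x\ge0$, these conditions amount to a fixed number of linear rows. We take $t=T_1+T$ and, in the coordinates $(x,s,\tau_1,\tau_2)$,

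$$\iota(y)=\big(x(y)/q,\ 1/q,\ -T(1-1/q),\ 0\big).$$

*Points of the integer hull.* The sums in (7) have absolute value at most $6N^5$ on $\Delta$. Hence

$$\Delta\times[0,1]\times\{(-H,-H)\}\subseteq P_I.\tag{9}$$

The cone of nonnegative solutions of System 1 is generated by $(0,1)$ and by binary solutions $(x,0)$ with three ones. Together with $\tau=(0,-H)$, each of these generators gives a point of $P$, and so does the origin.

In System 2 every coordinate occurs in exactly one equation. Its cone is therefore generated by $(e_*,1)$ and by binary solutions $(x,0)$ with two ones. Together with $\tau=(-H,0)$, these generators and the origin again give points of $P$.

For $y\in R$, the vector $(x(y),1)/q$ belongs to both cones and has $\ell_1$-norm at most $1$. Consequently

$$(x(y)/q,1/q,0,-H)\in P_I,\qquad(x(y)/q,1/q,-H,0)\in P_I.\tag{10}$$

*First implication.* The point with $x=0$, $s=1/q$ and $\tau_1=\tau_2=T_1(1-1/q)-W/q$ lies in $P$ and has common denominator $q$. By (9) and Proposition 2, with $v=(0,0,1,1)$,

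$$(0,1/q,h,h)\in P^{T_1-1},\qquad\text{where }h=1-(W+1)/q\ge3/4.\tag{11}$$

We claim that $(x(y)/q,1/q,0,0)\in P^{T_1}$ for every $y\in R$. Consider a cut $cx+c's+\mu_1\tau_1+\mu_2\tau_2\le\delta$ for $P^{T_1-1}$. If $\mu_1\le0$ or $\mu_2\le0$, the point satisfies it by (10). Otherwise put $\mu=\mu_1+\mu_2\ge2$ and $g=\delta-c'/q$. By (11), $g>3\mu/4-1\ge\mu/4$. Since $x(y)/Y_1\in\Delta$, (9) gives

$$cx(y)/Y_1\le g+\mu H\le5Hg.$$

Thus $cx(y)/q\le g$, which proves the claim.

Now apply Proposition 2 to $P^{T_1}$, with $S=\{(x(y),1,0,0):y\in R\}$, $v=(0,0,1,0)$ and $\theta=H$. Its hypotheses hold by the claim and (10). If $y\in R^T$, then $(x(y),1,0,0)\in S^T$ by (F2), and hence $\iota(y)\in P^t$.

*Second implication.* Fix one of the functions $f=\pm Wg_{ij}+\tau_i$, and let $G$ be the face $s=0$ of $P$. On $G$ we have $\tau_i\le0$ by (7), so $f\le3W$.

Moreover, $f\le0$ at every point of $G$ with integer $x$. At such a point, at most six of the numbers $g_{ij}(x,0)$, $j=1,2,\dots$, are nonzero. If all of them vanish, then $f=\tau_i\le0$. Otherwise one of the sums in (7) is a nonzero integer, because Vandermonde matrices are nonsingular, and so $\tau_i\le-3W$.

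We now argue as in [3, 13]. Suppose that $f\le a$ on $G^r$ for an integer $a\ge1$. The face $f=a$ of $G^r$ has no point with integer $x$, so its $N$-th closure is empty by (F2) and (F4). By (F3), $f<a$ on $G^{r+N}$, and so $f\le a-1$ on $G^{r+N+1}$. Therefore $f\le0$ on $G^r$ for $r\ge3W(N+1)$. Since $f\le3W$ on $G$ and $T_1=3W(N+2)$, we obtain

$$f\le T_1-r-1\quad\text{on }G^r,\qquad0\le r<T_1.\tag{12}$$

Next, $f\le(T_1-r)(1-s)$ holds on $P^r$ for all $r\le T_1$. For $r=0$ this follows from (6). On $P^r$, the inequality for $r+1$ is violated by at most $1-s$, and by (12) and (F3) it is not violated when $s=0$. So it is a cut for $P^r$. Taking $r=T_1$ gives

$$W|g_{ij}(x,s)|\le-\tau_i\qquad\text{on }P^{T_1}.$$

In particular, $\tau_2=0$ defines a face $F$ of $P^{T_1}$. On $F$, System 2 holds exactly, and each equation of System 1 holds up to an error of $-\tau_1/W$. Any two coordinates belonging to the same variable thus differ by at most $-N\tau_1/W$.

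For each $j=1,\dots,p$, select one coordinate $\tilde y_j$ of $x$ belonging to $y_j$. Every equation of System 2 has at most $N$ terms, the slack coordinates are nonnegative, and $x_{*,1}=s$. Hence, for every row of $A$,

$$A_i\tilde y-\beta_is\le-N^2\tau_1/W=-\tau_1/N\qquad\text{on }F.$$

Since $A$ has at most $N$ rows, this proves the case $r=0$ of the following statement, which we establish for all $r\le T$:

$$c\tilde y-\delta s+\tau_1+r(1-s)\le0\quad\text{on }F^r,\qquad\text{for all }(c,\delta)\in\mathcal D_r.\tag{13}$$

Suppose that (13) holds for some $r<T$. Then it also holds for $(c,\delta)\in\operatorname{conv}\mathcal D_r$. For such a pair with integer $c$, we have on $F^r$

$$c\tilde y-\lfloor\delta\rfloor s+\tau_1+(r+1)(1-s)\le(\delta-\lfloor\delta\rfloor)s+1-s.$$

The right-hand side is less than $1$ when $s>0$. When $s=0$, (8) gives $\tau_1\le-H$. As $\|c\|_\infty\le N$ throughout the sets $\mathcal D_r$, the left-hand side is then at most $3N-H+T\le0$. The left-hand side therefore defines a cut for $F^r$, which proves (13) for $r+1$.

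Finally, if $\iota(y)\in P^t$, then $\iota(y)\in F^T$ by (F3). At this point, (13) with $r=T$ reads $(cy-\delta)/q\le0$. □

It remains to encode a quantified formula in such derivations. We use inductions on half-integral points in the style of [7, 5], together with the substitution of parities for variables, a standard device in proof complexity [2].

**Proposition 6.** *Given a quantified formula $\Psi$ with $m\ge2$ free variables, one can construct in polynomial time data $R,Y,T$ as in Proposition 5 and an injective affine map $\omega$, with all numerators and denominators polynomially bounded, such that:*

*(a) if $\|\lambda\|_1\le1$ and (1) holds, then $\omega(\lambda)\in R^T$;*

*(b) if $\omega(\lambda)$ satisfies all inequalities in $\mathcal D_T$, then (1) holds.*

*Proof.* By adding auxiliary variables, we may assume that

$$\Psi(\alpha)=\exists e_1\forall p_1\cdots\exists e_h\forall p_h\ \phi(\alpha,e,p),$$

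where $h\ge1$ and $\phi$ is in disjunctive normal form. Put $p_0=0$, $k=h+2$ and $T=hk+1$.

*A polytope with exponentially many rows.* Introduce a variable $w$, and variables $y_{j,0},y_{j,1}$ for $j=1,\dots,m$. Write $C_\alpha=\{(j,\alpha_j):1\le j\le m\}$. For each triple in $\{1,\dots,h\}\times\{0,1\}^2$ introduce a *group* of $k$ variables $z$. The first entry of the triple is the *level* of the group.

Take any $(\alpha,e,p)$ satisfying $\phi$. Take also a binary assignment $\rho$ to the $h$ groups $(i,p_{i-1},e_i)$ that gives the $i$-th of them parity $p_i$. These choices define a *clause*

$$\ell=(1-w)+y(C_\alpha)+\sum_{\rho(z)=0}z+\sum_{\rho(z)=1}(1-z).\tag{14}$$

Let $S$ be the part of the unit cube on which all clauses are at least $1/2$. Put $\eta_{j,0}=1/m$ and $\eta_{j,1}=(1+\lambda_j)/m$, let $\bar z$ have all entries $1/2$, and define

$$v(\lambda)=(1/10,\ \eta/10,\ \bar z).$$

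We first prove that $v(\lambda)\in S^T$ under the hypotheses of (a), by applying Proposition 3 to $S^{T-1}$. Here $X$ is the cube of the variables $z$, and $D=2$. Condition (i) is immediate.

For (ii), consider points with $y=0$ whose remaining coordinates lie in $\{0,1/2,1\}$, with at most $T-1-r$ of these integer. Every such point lies in $S^r$. For $r=0$, this holds because each clause involves $T$ of these coordinates. For the induction step, if an integral function has a fractional value at the point, then some coordinate equal to $1/2$ has a nonzero coefficient. Rounding it in the favorable direction gains at least $1/2$, and (F1) applies.

For (iii), let $\eta(C)<1$. Since $\|\lambda\|_1\le1$, we have $|C|\le m$. If $C$ contains neither $(j,0)$ nor $(j,1)$ for some $j$, take the integer point with $w=y_{j,0}=y_{j,1}=1$ and all other coordinates zero. Otherwise $C=C_\alpha$ for some $\alpha$ with $\alpha\cdot\lambda<0$, so $\Psi(\alpha)$ is false. Fix $w=1$, and fix $y$ to $0$ on $C_\alpha$ and to $1$ elsewhere. We show that this point, with $z=\bar z$, lies in $S^{T-1}$.

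Consider an adversary who is asked for the parities of at most $h$ distinct groups, one at a time. As long as the $i$-th question has the form $(i,p_{i-1},e_i)$, with $p_{i-1}$ the previous answer, the adversary follows a winning strategy of the universal player. From the first deviation on, a question at level $i$ is answered with $1-p'$ if a group $(i+1,p',e')$ has already been asked, using the first such group. If there is none, the answer is $0$.

These answers never assign parity $p_i$ to $(i,p_{i-1},e_i)$ for all $i$ with $\phi(\alpha,e,p)$ true. If they did, exactly one question would have been asked at each level. If the levels came in increasing order, there was no deviation, and $\phi$ is false. Otherwise some level $i+1$ was asked before level $i$, and the answer at level $i$ was $1-p_i$.

Starting from $\bar z$, call a coordinate *free* while it equals $1/2$, and allow two kinds of moves:

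- In a group with at least three free coordinates, set one of them to $0$ or to $1$.
- In a group with exactly two free coordinates, ask the adversary for its parity, and complete it in either of the two ways that give this parity.

Completing a group takes $k-1$ moves. Since $T-1=h(h+2)<(h+1)(k-1)$, at most $h$ groups are completed within $T-1$ moves. By the adversary's strategy, no clause vanishes at a point reached in this way. Clause values are half-integers, so all these points lie in $S$.

By induction on $r$, a point reached within $T-1-r$ moves lies in $S^r$. Indeed, if an integral function has a fractional value there, then its coefficients have odd sum on the free coordinates of some group. If that group has at least three free coordinates, a move of the first kind gains at least $1/2$. If it has two, with coefficients $c'$ and $c''$, the two completions change the value by $\pm(c'+c'')/2$ or by $\pm(c'-c'')/2$. One of them gains at least $1/2$, so (F1) applies. This proves (iii), and hence $v(\lambda)\in S^T$.

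*A compact formulation.* The clauses are the lengths of the source-sink paths in an acyclic digraph of polynomial size. In this digraph the only arc leaving the source has length $1-w$. A path then chooses a term of $\phi$ and reads $\alpha_1,\dots,\alpha_m$. For $i=1,\dots,h$ it goes on to read $e_i$ and the $k$ bits of group $(i,p_{i-1},e_i)$. A node records the term, the position, the current group and its running parity. Arcs contradicting the term are omitted. Each arc has as its length the corresponding summand of (14), or $0$ if there is none.

Let $\nu$ be the number of nodes, and put $L=8T\nu$. Define $R$ by requiring $v=(w,y,z)$ to lie in the unit cube, $u\in[0,L]^\nu$, and

$$u_{\rm source}\le2T,\qquad u_{\rm sink}\ge L/2,\qquad u_j-u_i\le L\,\ell_{ij}(v)+2T\quad\text{for each arc }(i,j),\tag{15}$$

where $\ell_{ij}$ is the length of the arc. For $v\in S$, let $\operatorname{dist}_v(i)$ be the distance from the source to node $i$, and put $u(v)_i=T+L\min\{1/2,\operatorname{dist}_v(i)\}$. Then $(v,u')\in R$ whenever $\|u'-u(v)\|_\infty\le T$. In particular $R$ is nonempty.

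We claim that, for $r\le T$, we have $(v,u)\in R^r$ provided that $v\in S^r$ and $(v,u')\in R$ for all $u'$ with $\|u'-u\|_\infty\le r$. Use induction and (F1). If the integral function $f$ involves some $u_i$, change $u_i$ by one unit in the favorable direction. If it does not, choose $v'\in S^{r-1}$ with $f(v')\ge\lceil f(v)\rceil$ and use $(v',u(v'))$. In both cases the new point lies in $R^{r-1}$ by induction.

Let $\bar u$ equal $T$ at the source and $T+L/2$ elsewhere, and define $\omega(\lambda)=(v(\lambda),\bar u)$. Under the hypotheses of (a), $u(v(\lambda))=\bar u$, because the first arc has length $9/10$. The claim now proves (a).

For (b), add the rows (15) along a source-sink path, including the two end rows, with multipliers $1/L$. The result is $\ell\ge\theta$, where $\ell$ is the clause of the path and $1/4\le\theta<1/2$. Hence $\ell\ge1$ belongs to $\mathcal D_1$ for every clause $\ell$.

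Suppose that $\Psi(\alpha)$ holds. Build a complete binary tree of depth $hk$ that branches on the variables of the groups $(i,p_{i-1},e_i)$, level by level. Here $e_i$ follows a winning strategy of the existential player, and $p_i$ is the parity obtained. Label each node with the expression (14) for its partial assignment. The labels of the leaves are clauses.

If a node has label $\ell$, its children have labels $\ell+z$ and $\ell+1-z$. The average of $\ell+z\ge1$ and $\ell+1-z\ge1$ is $\ell\ge1/2$, which rounds to $\ell\ge1$. Moving up the tree, we find that the root inequality $y(C_\alpha)\ge w$ belongs to $\mathcal D_{hk+1}=\mathcal D_T$. At $\omega(\lambda)$ it reads $\alpha\cdot\lambda\ge0$. □

**Theorem 7.** *Given any description of $\Pi\subseteq[-1,1]^d$, one can construct a knapsack, an integer $t$ and an injective affine map $\iota$ with $\Pi=\iota^{-1}(KP^t)$. The running time, $n$, $b$ and $t$ are polynomial in the size of the description.*

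*Proof.* Compose $\zeta\mapsto\lambda(\zeta)$ with the maps of Propositions 6 and 5. If $\zeta\in\Pi$, then $\omega(\lambda(\zeta))\in R^T$, so the image of $\zeta$ lies in $KP^t$. Conversely, if the image lies in $KP^t$, then $\omega(\lambda(\zeta))$ satisfies $\mathcal D_T$. Thus (1) holds and $\zeta\in\Pi$. □

## 5 Complexity Results

Theorems 4 and 7 cannot be extended to larger classes of polytopes. This follows from the known fact that CG inequalities have certificates with small coefficients [6, 24], and we recall the argument.

**Proposition 8.** *Let $P\subseteq[0,1]^n$ be given by integer inequalities, and let $\Pi=\iota^{-1}(P^t)\subseteq[-1,1]^d$ for a given rational affine map $\iota$. A description of $\Pi$ can be computed in polynomial time. For fixed $t$, it can be taken to be existential.*

*Proof.* Let $\mathcal L_0$ be the given system. Obtain $\mathcal L_{r+1}$ from $\mathcal L_r$ by adding all inequalities $(\sum u_ic_i)x\le\lfloor\sum u_i\delta_i\rfloor$ with integer left-hand side, where $0\le u_i<1$ and the inequalities $c_ix\le\delta_i$ are members of $\mathcal L_r$ with linearly independent normals.

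The system $\mathcal L_r$ defines $P^r$. To see this inductively, derive a cut from a basic optimal dual solution and discard the integer parts of the multipliers. The largest absolute entry grows by a factor of at most $n$ in each round. Membership in $\mathcal L_t$ is thus certified by a tree of depth $t$, with at most $n$ children per node, each step of which can be checked by linear algebra.

For fixed $t$, this is an NP certificate. In general we may assume $t=O(n^2\log n)$, since that many rounds reach $P_I$ [13]. The entries then have polynomial bit size, and a depth-first search for the tree uses polynomial space. Substituting $x=\iota(\zeta)$ and clearing denominators gives the required list of inequalities for $\Pi$. □

In particular, every fixed-rank closure of any rational polytope in the unit cube is a section of the second closure of a knapsack with $n$ and $b$ polynomial in its encoding length. Theorem 7 also applies to the traveling salesman polytope. That polytope is defined by its valid inequalities of polynomial bit size, and their validity can be checked in polynomial space.

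**Theorem 9.** *Rank-$t$ separation for a single binary knapsack constraint is strongly NP-complete for every fixed $t\ge2$. It is strongly PSPACE-complete when $t$ is part of the input.*

*Proof.* Membership in NP and in PSPACE follows from the proof of Proposition 8.

For hardness, let $\Phi$ be a closed formula, existential in the first case and arbitrarily quantified in the second. Take $d=B=1$, and describe the list that contains $-1\le\zeta\le1$ and, if $\Phi$ is true, also $\zeta\le0$. Theorem 4 or Theorem 7 gives a knapsack such that $\iota(1)\notin KP^t$ if and only if $\Phi$ is true. The numbers $b$ and $t$ are polynomially bounded. Since $B=1$, so are the numerators and denominators of $\iota(1)$. □

The closures have facets of polynomial bit size, so the equivalence of separation and optimization [16] applies. Optimizing a binary-encoded linear objective over $KP^t$ is therefore NP-hard for fixed $t\ge2$, and PSPACE-hard for variable $t$. Both statements hold under Turing reductions, with the weights written in unary.

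The last result needs no complexity assumption. For comparison, dynamic programming gives $KP_I$ a linear extended formulation of size $O(nb)$.

**Theorem 10.** *There is a constant $\gamma>0$ with the following property. For every fixed $t\ge2$, there are knapsacks with arbitrarily large $n$ and with $b\le n$ for which every linear or semidefinite extended formulation of $KP^t$ has size at least $2^{n^\gamma}$.*

*Proof.* Consider

$$\Pi=\Big\{\zeta\in\mathbb R^{\binom k2}:\sum_{i<j}\sigma_i\sigma_j\zeta_{ij}\le1\ \text{ for all }\sigma\in\{-1,1\}^k\Big\}.$$

Averaging the inequalities with a prescribed value of $\sigma_i\sigma_j$ gives $|\zeta_{ij}|\le1$. The polytope $\Pi$ has an existential description of size polynomial in $k$, and it is the polar of the cut polytope in $\pm1$ coordinates.

A polytope and its polar have transposed slack matrices, and hence the same semidefinite extension complexity [15]. For the cut polytope this complexity is $2^{\Omega(k^{2/13})}$ [20]. By Theorem 4, $\Pi$ is a section of some $KP^t$ with $n,b\le(kt)^{O(1)}$. Add items of weight $1$ until $n\ge b$. By (F3), $\Pi$ remains a section. Taking a section does not increase the size of an extended formulation, and linear formulations are special cases of semidefinite ones. The bound follows for large $k$. □

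## 6 Concluding remarks

For polynomially bounded weights, the difficulty of the CG hierarchy of a knapsack is not monotone in the rank. Separation is polynomial at rank one [22, 21], NP-complete at each fixed rank from two on, PSPACE-complete at variable rank, and polynomial again for the integer hull. Every point that violates a higher-rank cut can still be cut off efficiently by exact knapsack separation. The hard task is to decide whether a cut of prescribed rank will do.

These are worst-case results. The polynomials bounding our weights have large degree, and the points to be separated are not claimed to be optimal vertices of an LP relaxation. It would be useful to know whether rank-2 separation stays hard for such points. We also leave open the corresponding questions for split closures, since Proposition 2 does not extend to split cuts.
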